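# Accurate Least Squares Monte Carlo Converges for Most Rewards in Convex Control Problems with Compact Transitions

Claude

*Autonomous unpublished manuscript*

Carmona and Hinz proposed to solve convex control problems by a least squares Monte Carlo iteration which projects onto a cone of convex functions. They proved that a fixed point exists and left convergence open. We consider problems with finitely many positions and actions whose transition operators are compact and stable in mean square. We assume that the dictionary and the sample reproduce these operators to a small accuracy $\varepsilon$. For every discount factor, we show that the fixed point is unique and attracts all iterates geometrically, except for a fraction $O(\varepsilon^{2/3})$ of the rewards in a suitable finite-dimensional family. With bounded transition densities the fraction is $O(\varepsilon)$, and this order is optimal. The boundedness constraint of the original method is not needed. On compact state spaces, under Lipschitz and non-degeneracy conditions, it may be kept.

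**Index Terms**

Markov decision processes, Least squares Monte Carlo, Value iteration, Smoothed analysis

## I. INTRODUCTION

Large dynamic programs are commonly solved by replacing conditional expectations with regressions on simulated data, an approach popularized by Longstaff and Schwartz [13]. Over an infinite horizon, the same regression is applied again and again. Since a least squares fit need not respect the supremum norm, the iteration may diverge [18] or have no fixed point [5].

For problems with convex value functions, Carmona and Hinz [4] regress on non-negative combinations of convex features, subject to an upper bound on the fit. Their Theorem 3 states that the resulting Bellman equation has a solution when the rewards are non-negative and the features are strictly positive and linearly independent on the sample. It gives no uniqueness, convergence or error bound. The authors report stable convergence in all their experiments, and point out that their assumptions do not let them prove it.

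The available convergence results rest on other structures. Approximations which do not expand a supremum norm are treated in [6], and convex schemes which replace regression by grids in [7], [22]. Least squares is known to converge under invariant sampling for optimal stopping [19], and for policy evaluation with projection onto convex functions [15]. For linear feature spaces, [10] and [11] give sufficient matrix conditions. Recent results for convex classes change the regression, through occupancy weights [20] or a Sobolev metric for diffusions [14]. For unmodified regression, the theory of Munos and Szepesvári [16] turns a small approximation error into a performance bound, but does not show that the iterates converge.

For a linear space and a compact transition operator, a classical Galerkin argument [8] is available, because the projected operator is close in norm to the true one. This argument fails for cones. Locally, a cone projection is the projection onto a face, and even a very rich cone can have badly placed faces of small dimension.

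We show that few rewards lead to such faces. Add to the reward a convex running payoff with finitely many parameters, ranging over a cube of side $\sigma$. For compact, stable transitions and a sufficiently small regression error $\varepsilon$, we obtain the following results.

- Fixed points exist without the upper bound and have error $O(\varepsilon)$. Outside a fraction $O((\varepsilon/\sigma)^{2/3})$ of the cube, the fixed point is unique and value iteration converges from every start, at a prescribed rate above the discount factor. With bounded densities the fraction is $O(\varepsilon/\sigma)$ (Theorem 1).
- The same holds for the constrained scheme of [4] on small cubes, when the state space is compact and Lipschitz and non-degeneracy conditions hold (Theorem 2).
- A fraction of order $\varepsilon/\sigma$ can give several fixed points, or cycles, under all these assumptions and those of [4] (Theorem 3).

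Our proof uses the regularization of Lasry and Lions [9] and the idea of touching a function by paraboloids, familiar from elliptic equations [3]. Perturbing the data to avoid worst cases is the viewpoint of smoothed analysis [17], applied to exact value iteration in [12].

Section II describes the model and Section III the regression. Section IV contains the main theorem. The upper bound is restored in Section V, and Section VI gives the example.

## II. CONVEX CONTROL PROBLEMS

We use the partially deterministic model of [4]. The sets $P$ of positions and $A$ of actions are finite, and the environment lies in a convex Borel subset $Z$ of a Euclidean space. In state $(p,z)$, action $a$ earns $R(p,z,a)$, moves the position to $\alpha(p,a)$, and draws the next environment from $k_a(z,\cdot)$. The discount factor is $\gamma\in(0,1)$, and $\tau_af(z)=\int f(z')k_a(z,dz')$.

Fix a sampling law $\mu$ with full support in $Z$. Value functions belong to $\mathcal H=L^2(\mu)^P$ and continuation values to $\mathcal G=L^2(\mu)^{P\times A}$. All these Hilbert norms are written $\|\cdot\|$, and inequalities between functions hold almost everywhere. For $V\in\mathcal H$ and $c\in\mathcal G$, set $(\tau V)(p,a)=\tau_aV(p)$ and

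$$F(c)(p,z)=\max_{a}\big[R(p,z,a)+\gamma c(\alpha(p,a),a,z)\big],\qquad Mc(p,z)=\max_a c(\alpha(p,a),a,z).$$

The optimality equation reads $V=F(\tau V)$. We assume throughout:

**H1** The functions $R(p,\cdot,a)$ belong to a convex cone $\mathcal C\subset L^2(\mu)$ of non-negative continuous convex functions. This cone has dense linear span, and is stable under pointwise maxima and under each $\tau_a$.

**H2** Each $\tau_a$ is a compact operator on $L^2(\mu)$. There is $\kappa$ such that $\|(\tau M)^kc\|\le\kappa\|c\|$ for all $k\ge0$ and $c\ge0$.

**Example (bounded densities).** Suppose that the laws $k_a(z,\cdot)$ have uniformly bounded densities with respect to $\mu$. Then $\tau_a$ is Hilbert–Schmidt and is bounded from $L^1$ to $L^\infty$. As $\tau M$ does not increase supremum norms, H2 holds. For compact $Z$, a useful cone is

$$\mathcal C_L=\{f\text{ convex}:\ \operatorname{Lip}f\le L\min f\}.$$

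It is stable under maxima and under linear dynamics $Z_{t+1}=B_aZ_t+\text{noise}$ on $Z$ with $\|B_a\|\le1$. Its span contains the polynomials. For large $L$ it contains any given strictly positive Lipschitz convex rewards, such as the storage rewards of [4] increased by a constant.

**Example (Gaussian factors).** Let the environment be an uncontrolled, stable, first-order vector autoregression with non-degenerate Gaussian noise, and let $\mu$ be its invariant law. The transition operator is Hilbert–Schmidt. Bounding $c$ by its largest component gives H2 with $\kappa=\sqrt{|P||A|}$. For $\mathcal C$ one can take all non-negative convex functions in $L^2(\mu)$.

We now let the reward vary. Given $\varphi_1,\dots,\varphi_\ell\in\mathcal C^P$ and $\theta\in\mathbb R^\ell$, we add the running payoff $\rho_\theta=\sum_j\theta_j\varphi_j$ to $R$. Thus $F$ becomes $F_\theta=F+\rho_\theta$, and we put $T_\theta=\tau F_\theta$. The family $(\varphi_j)$ is called *$\zeta$-spanning* if

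$$\operatorname{dist}\big(\tau f,\operatorname{span}\{\tau\varphi_j\}\big)\le\zeta\|f\|,\qquad f\in\mathcal H.\tag{1}$$

Such families exist for every $\zeta>0$, since $\tau$ is compact and $\mathcal C$ has dense span.

For a decision rule $\pi:P\times Z\to A$, let $R_\pi$ and $S_\pi c$ be the values of $R(p,z,a)$ and $c(\alpha(p,a),a,z)$ at $a=\pi(p,z)$. The rule is *greedy* for $c$ if $F(c)=R_\pi+\gamma S_\pi c$. Both $S_\pi$ and $F$ have Lipschitz constant at most $\sqrt{|P|}$.

**Lemma 1.** *The norm $\|c\|_*=\sup_{k\ge0}\|(\tau M)^k|c|\|$ satisfies $\|c\|\le\|c\|_*\le\kappa\|c\|$, and $T_\theta$ is a $\gamma$-contraction for it. Its fixed point $c^*_\theta$ and the value function $V^*_\theta=F_\theta(c^*_\theta)$ are Lipschitz and convex in $\theta\in\mathbb R^\ell$. The operators $W_\pi=(I-\gamma\tau S_\pi)^{-1}$ preserve positivity, have norm at most $\kappa/(1-\gamma)$, and satisfy*

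$$c^\pi_\theta:=W_\pi\tau(R_\pi+\rho_\theta)\le c^*_\theta.\tag{2}$$

*Proof:* The map $\tau M$ is monotone and sublinear. Hence $\|\cdot\|_*$ is a norm, increasing in $|c|$, and $\|\tau M|c|\|_*\le\|c\|_*$. Both $|T_\theta c-T_\theta c'|$ and $|\gamma\tau S_\pi(c-c')|$ are at most $\gamma\tau M|c-c'|$. This gives the contraction, the Lipschitz dependence on $\theta$, and the Neumann series for $W_\pi$.

Applying $W_\pi$ to $(I-\gamma\tau S_\pi)c^*_\theta\ge\tau(R_\pi+\rho_\theta)$ yields (2), with equality if $\pi$ is greedy for $c^*_\theta$. Since $c^\pi_\theta$ is affine in $\theta$, the function $c^*_\theta$ is convex in $\theta$. So is $V^*_\theta$, because $F$ is monotone and convex. □

## III. CONE PROJECTIONS AND THEIR ACCURACY

A *design* consists of a dictionary $\psi_1,\dots,\psi_m\in\mathcal C$ and a sample. The sample contains $n$ independent points $z_i'$ of law $\mu$, forming a set $\Xi$, and successors $z_i''(a)$ drawn independently from $k_a(z'_i,\cdot)$. For each $(p,a)$, the function $\tau_aV(p)$ is estimated by minimizing

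$$\sum_{i=1}^n\big|V(p,z_i''(a))-g(z_i')\big|^2\tag{3}$$

over the non-negative combinations $g$ of the dictionary. In [4], one also imposes

$$\max_\Xi g\le\max_\Xi V(p,\cdot).\tag{4}$$

Let $Y\subset\mathcal G$ consist of the elements whose components are linear combinations of the dictionary, and let $K\subset Y$ be the cone of non-negative combinations. We equip $Y$ with

$$\langle c,c'\rangle_n=\frac1n\sum_{p,a,i}c(p,a,z_i')\,c'(p,a,z_i'),$$

which is an inner product under condition (b) below. Let $\hat\tau V\in Y$ be the unconstrained minimizer of (3), and let $\Pi$ be the $\|\cdot\|_n$-projection onto $K$. Value iteration without (4) is then the iteration of

$$\Psi_\theta(c)=\Pi\hat\tau F_\theta(c),\qquad c\in K.$$

We write $\Psi^b_\theta$ for the same map with (4) imposed. Through $\breve V=F_\theta(\breve c)$, its fixed points give the solutions of the approximate Bellman equation (24) of [4].

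Let $\Gamma$ be the orthogonal projection of $\mathcal G$ onto $Y$, and put $\bar\tau=\Gamma\tau$. A design is *$\varepsilon$-accurate* if:

- **(a)** $\|\tau-\bar\tau\|\le\varepsilon$, and $\operatorname{dist}(\tau V,K)\le\varepsilon\|V\|$ for $V\in\mathcal C^P$;
- **(b)** $\frac12\|c\|\le\|c\|_n\le2\|c\|$ for $c\in Y$;
- **(c)** $\|(\hat\tau-\bar\tau)V\|\le\varepsilon$ for $V=F(0),\varphi_1,\dots,\varphi_\ell$, and $\|(\hat\tau-\bar\tau)(F(c)-F(c'))\|\le\varepsilon\|c-c'\|$ for $c,c'\in Y$.

These conditions are met by any rich dictionary with a large sample.

**Proposition 1.** *Let $0<\varepsilon\le1$. If $\psi_1,\psi_2,\dots$ generate a dense subcone of $\mathcal C$, then (a) holds for all large $m$. For a fixed dictionary, (b) and (c) hold almost surely for all large $n$.*

*If $R$, the $\varphi_j$ and the dictionary are bounded, then (b) and (c) hold with probability at least $1-Cm\Lambda^2/(n\varepsilon^2)$. Here $\Lambda=\sup_z\sum_ke_k(z)^2$ for an orthonormal basis $(e_k)$ of the span of the dictionary, and $C$ does not depend on the design.*

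*Proof:* The distances in (a) are 1-Lipschitz functions of $\tau V$ which decrease to zero with $m$. They do so uniformly for $\|V\|\le1$, by compactness of $\tau$.

Let $\mathbb E_n$ denote sample averages and $\Sigma_n$ the sample Gram matrix of $(e_k)$. A component of $\bar\tau V$ has coordinates $v_k=\mathbb E\,e_k(z')V(p,z''(a))$. If $\hat v$ is the sample version of $v$, the corresponding component of $(\hat\tau-\bar\tau)V$ has coordinates

$$\Sigma_n^{-1}\big(\hat v-v+(I-\Sigma_n)v\big).$$

The law of large numbers handles $\Sigma_n$ and the fixed functions in (c). For the differences, write

$$F(c)-F(c')=\gamma\int_0^1S_{\pi_t}(c-c')\,dt,$$

where $\pi_t$ is greedy for $c'+t(c-c')$, with ties broken in a fixed order. Each set $\{z:\pi_t(p,z)=a'\}$ is defined by $|A|-1$ sign conditions on functions from fixed spaces of dimension at most $m+1$. These sets therefore lie in a class $\mathcal B$ of Vapnik–Chervonenkis dimension $O(m)$. Moreover $|\hat v-v|^2\le C\|c-c'\|^2\sum_{k,l}s_{kl}^2$, where

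$$s_{kl}=\max_a\sup_{B\in\mathcal B}\big|(\mathbb E_n-\mathbb E)\,e_k(z')\,(e_l1_B)(z''(a))\big|.$$

For such classes, the supremum tends to zero almost surely when the envelope is integrable, as it is here. Its second moment is at most $Cm/n$ times that of the envelope [21, Theorems 2.4.3, 2.6.7 and 2.14.1].

In the bounded case this gives $\mathbb E\sum s_{kl}^2\le Cm\Lambda^2/n$. Also $\mathbb E\|\Sigma_n-I\|^2\le\Lambda^2/n$, and $\mathbb E|\hat v-v|^2\le C\Lambda/n$ for the fixed functions. Chebyshev's inequality concludes. □

## IV. UNIQUENESS AND CONVERGENCE

Fix a target rate $\beta\in(\gamma,1)$ and set

$$\eta=\frac{\beta-\gamma}{6\kappa\sqrt{|P|}},\qquad\zeta=\frac{\eta(1-\gamma)}{8\kappa\,(1+\sqrt{|P|}\,\|\tau\|)}.\tag{5}$$

**Theorem 1.** *Assume H1 and H2, and let $(\varphi_j)$ be $\zeta$-spanning. There are constants $C$ and $\varepsilon_0>0$, depending only on the model, $\beta$ and $(\varphi_j)$, such that the following holds for every $\varepsilon$-accurate design with $0<\varepsilon\le\varepsilon_0$.*

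*(i) For every $\theta\in[0,1]^\ell$, the map $\Psi_\theta$ has a fixed point. Each fixed point $\breve c$ satisfies $\|F_\theta(\breve c)-V^*_\theta\|\le C\varepsilon$.*

*(ii) For every $\sigma\in(0,1]$ there is a set $\mathcal N\subset[0,\sigma]^\ell$ with*

$$\frac{\operatorname{Leb}(\mathcal N)}{\sigma^\ell}\le\begin{cases}C(\varepsilon/\sigma)^{2/3}&\text{in general,}\\ C\varepsilon/\sigma&\text{for bounded densities,}\end{cases}\tag{6}$$

*such that for $\theta\in[0,\sigma]^\ell\setminus\mathcal N$ the fixed point is unique and*

$$\|\Psi_\theta^k(c)-\breve c\|\le\kappa\beta^k\|c-\breve c\|,\qquad c\in K,\ k\ge0.\tag{7}$$

We prepare the proof with five lemmas. The plan is to replace $\Pi$ by a regularized map for which the iteration always contracts. For a given $\theta$, either its fixed point also attracts the original iteration, or its residual changes with $\theta$ at a speed bounded below. As the residual is small and monotone in the regression target, the second case is rare.

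From now on, $C$ denotes constants with the dependence stated in the theorem, $\varepsilon$ is small, and $\theta\in[0,1]^\ell$. By (a) and (c), for $c,c'\in Y$,

$$\begin{aligned}\|(\hat\tau-\tau)F_\theta(c)\|&\le C\varepsilon(1+\|c\|),\\ \|(\hat\tau-\tau)(F_\theta(c)-F_{\theta'}(c'))\|&\le C\varepsilon(\|c-c'\|+|\theta-\theta'|).\end{aligned}\tag{8}$$

**Lemma 2.** *For $c\in K$ and $y=\hat\tau F_\theta(c)$,*

$$\|y-\Pi y\|_n+\|\Psi_\theta(c)-T_\theta c\|\le C\varepsilon(1+\|c\|).\tag{9}$$

*The map $\Psi_\theta$ has fixed points, and each of them satisfies $\|\breve c-c^*_\theta\|_*\le C\varepsilon$. If $c\in K$ and $\|c-\breve c\|_*\ge1$, then*

$$\|\Psi_\theta(c)-\breve c\|_*\le\beta\|c-\breve c\|_*.\tag{10}$$

*Proof:* By H1, $F_\theta(c)\in\mathcal C^P$, so (9) follows from (a), (b) and (8). With Lemma 1 it gives

$$\|\Psi_\theta(c)-c^*_\theta\|_*\le\beta\|c-c^*_\theta\|_*+C_1\varepsilon.$$

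The set of $c\in K$ with $\|c-c^*_\theta\|_*\le2C_1\varepsilon/(1-\beta)$ is thus invariant and is reached by every orbit. It is compact and convex, so Brouwer's theorem applies. Finally, (9) at $c$ and at $\breve c$ bounds the left side of (10) by $\gamma\|c-\breve c\|_*+C\varepsilon(1+\|c-\breve c\|_*)$. □

Using (9), choose $\delta=C\varepsilon$ such that

$$\|y-\Pi y\|_n\le\delta\quad\text{whenever }y=\hat\tau F_\theta(c),\ c\in K,\ \|c-c^*_\theta\|_*\le2.\tag{11}$$

Distances, gradients and adjoints on $Y$ now refer to $\langle\cdot,\cdot\rangle_n$. Let $d$ be the Moreau envelope of $\delta\operatorname{dist}(\cdot,K)$. It is convex and $\delta$-Lipschitz, its gradient is 1-Lipschitz, and $\nabla d(y)=y-\Pi y$ when $\|y-\Pi y\|_n\le\delta$. Like every convex function with 1-Lipschitz gradient [1, Theorem 18.15], it satisfies

$$d(y')\ge d(y)+\langle\nabla d(y),y'-y\rangle_n+\tfrac12\|\nabla d(y')-\nabla d(y)\|_n^2.\tag{12}$$

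Define a positive definite operator $Q$ on $Y$ by

$$Q^{-1}=\tfrac12I+\eta^{-2}\bar\tau\bar\tau^*.$$

Write $\|v\|_Q^2=\langle Qv,v\rangle_n$, and similarly for $Q^{-1}$. From the definition and by duality,

$$\|v\|_n\le\sqrt2\|v\|_{Q^{-1}},\quad\|\bar\tau^*v\|\le\eta\|v\|_{Q^{-1}},\quad\|v\|_Q\le\sqrt2\|v\|_n,\quad\|\bar\tau f\|_Q\le\eta\|f\|.\tag{13}$$

We apply the construction of [9] in this metric. Put

$$h(x)=\max_{v\in Y}\big[d(x+v)-\tfrac12\|v\|_Q^2\big],$$

which is convex and $\delta$-Lipschitz. Let $x(y)$ minimize $h(x)+\frac12\|y-x\|_Q^2$, and set $U(y)=Q(y-x(y))$. Then $U(y)\in\partial h(x(y))$, so $\|U(y)\|_n\le\delta$. Monotonicity of $\partial h$ gives

$$\|U(y)-U(y')\|_{Q^{-1}}^2\le\langle U(y)-U(y'),y-y'\rangle_n.\tag{14}$$

In particular $\|U(y)-U(y')\|_n\le\sqrt2\|y-y'\|_Q$. We call $y$ *regular* if the maximizer defining $h(x(y))$ is unique, and *singular* otherwise.

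**Lemma 3.** *If $y$ is regular, then $U(y)=\nabla d(y)$ and $\|\nabla d(y')-\nabla d(y)\|_n\le\|y'-y\|_Q$ for all $y'\in Y$. If $y$ is singular, then $\partial h(x(y))$ contains two elements whose difference $\nu\ne0$ satisfies $\|\bar\tau^*\nu\|\ge\eta\|\nu\|_n/\sqrt2$.*

*Proof:* Write $x=x(y)$. Every maximizer satisfies $Qv=\nabla d(x+v)$, so the maximum may be taken over a fixed compact set. By Danskin's theorem [2, Proposition B.25], $\partial h(x)$ is the convex hull of the gradients $\nabla d(x+v)$ at the maximizers.

If the maximizer $v$ is unique, then $U(y)=Qv$. Hence $y=x+v$ and $U(y)=\nabla d(y)$. Maximality of $v$ reads

$$d(y')\le d(y)+\langle\nabla d(y),y'-y\rangle_n+\tfrac12\|y'-y\|_Q^2,$$

and comparison with (12) proves the first claim.

If $v_1\ne v_2$ are maximizers, put $\nu=Q(v_1-v_2)=\nabla d(x+v_1)-\nabla d(x+v_2)$. Adding two copies of (12) gives

$$\|\nu\|_n^2\le\langle\nu,v_1-v_2\rangle_n=\tfrac12\|\nu\|_n^2+\eta^{-2}\|\bar\tau^*\nu\|^2.\qquad\square$$

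**Lemma 4.** *The system $y=\hat\tau F_\theta(c)$, $c=y-U(y)$ has a unique solution $(c(\theta),y(\theta))$ in $Y\times Y$, which is $C$-Lipschitz in $\theta$. It satisfies*

$$\|c(\theta)-T_\theta c(\theta)\|+\|c(\theta)-c^*_\theta\|\le C\varepsilon.\tag{15}$$

*If $y(\theta)$ is regular, then $c(\theta)$ is the only fixed point of $\Psi_\theta$, and (10) holds for all $c\in K$.*

*Proof:* Let $y=\hat\tau F_\theta(c)$ and $y'=\hat\tau F_\theta(c')$. By Lemma 1, (8), (c) and (13),

$$\|y-y'\|_*\le(\gamma+C\varepsilon)\|c-c'\|_*,\qquad\|y-y'\|_Q\le(\eta\sqrt{|P|}+C\varepsilon)\|c-c'\|.$$

We have $\|\cdot\|_*\le2\kappa\|\cdot\|_n$ on $Y$, and $2\sqrt2\kappa\eta\sqrt{|P|}\le(\beta-\gamma)/2$. Therefore

$$\|y-y'-v\|_*\le\beta\|c-c'\|_*\quad\text{whenever }\|v\|_n\le\sqrt2\|y-y'\|_Q.\tag{16}$$

With $v=U(y)-U(y')$, this shows that $c\mapsto y-U(y)$ is a $\beta$-contraction on $Y$. The map is $C$-Lipschitz in $\theta$, and hence so is its fixed point. By (8) and $\|U\|_n\le\delta$,

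$$(1-\gamma)\|c(\theta)-c^*_\theta\|_*\le\|c(\theta)-T_\theta c(\theta)\|_*\le C\varepsilon(1+\|c(\theta)\|).$$

For small $\varepsilon$ this bounds $c(\theta)$ and proves (15).

Suppose that $y(\theta)$ is regular, and let $c\in K$ satisfy $\|c-c^*_\theta\|_*\le2$. By (11), $\Psi_\theta(c)=y-\nabla d(y)$. Lemma 3 allows us to use (16) with $c'=c(\theta)$ and $v=\nabla d(y)-\nabla d(y(\theta))$, which gives

$$\|\Psi_\theta(c)-c(\theta)\|_*\le\beta\|c-c(\theta)\|_*.$$

Taking for $c$ any fixed point $\breve c$, we find $\breve c=c(\theta)$. The same inequality then proves (10) when $\|c-\breve c\|_*\le1$. Lemma 2 covers the remaining $c$. □

It remains to measure the set where $y(\theta)$ is singular. Regard

$$u=U(y(\theta)),\qquad x=y(\theta)-Q^{-1}u,\qquad V=F_\theta(c(\theta)),\qquad e=y(\theta)-\tau V$$

and $h(x)$ as functions of $\theta$. Like $c$ and $y$, they are Lipschitz with values in Hilbert spaces. All their partial derivatives $\partial_j$ therefore exist at almost every interior $\theta$. We work at such a point and set

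$$E_j=\|\partial_ju\|^2_{Q^{-1}}.$$

Let $\pi$ be greedy for $c(\theta)$, and put $G_j=W_\pi\tau\varphi_j$. The function $\theta'\mapsto V(\theta')-\rho_{\theta'}-R_\pi-\gamma S_\pi c(\theta')$ is non-negative and vanishes at $\theta$. Its derivatives vanish there, so $\partial_jV=\varphi_j+\gamma S_\pi\partial_jc$.

Differentiating $c=\tau V+e-u$ now gives $\partial_jc=G_j+W_\pi(\partial_je-\partial_ju)$. Add $\partial_ju$, use $W_\pi-I=\gamma\tau S_\pi W_\pi$, and apply $\Gamma$. The result is

$$\partial_jy=\Gamma G_j+\Gamma W_\pi\partial_je-\gamma\bar\tau S_\pi W_\pi\partial_ju,\tag{17}$$

where $\|\partial_je\|\le C\varepsilon$ by (8).

**Lemma 5.** *At almost every $\theta$ for which $y(\theta)$ is singular, $\sum_jE_j\ge1/C$.*

*Proof:* For each $\xi\in\partial h(x(\theta))$, the function $\theta'\mapsto h(x(\theta'))-\langle\xi,x(\theta')\rangle_n$ is minimal at $\theta$. Thus $\langle\xi,\partial_jx\rangle_n$ does not depend on $\xi$. Take $\nu$ from Lemma 3 and normalize it to $\|\nu\|_n=1$. Then $\langle\nu,\partial_jy-Q^{-1}\partial_ju\rangle_n=0$, and (17) yields

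$$|\langle\nu,\Gamma G_j\rangle_n|\le C(\sqrt{E_j}+\varepsilon).\tag{18}$$

Choose $f\in\mathcal H$ with $\|f\|=1$ and $\langle\nu,\bar\tau f\rangle_n\ge\eta/\sqrt2$. We have $\tau f=W_\pi\tau\tilde f$, where $\tilde f=f-\gamma S_\pi\tau f$ has norm at most $1+\sqrt{|P|}\|\tau\|$. By (1) and (5), there are coefficients $|a_j|\le C$ with

$$\Big\|\tau f-\sum_ja_jG_j\Big\|\le\frac{\kappa}{1-\gamma}\,\zeta\|\tilde f\|\le\frac\eta8.$$

Hence $\sum_ja_j\langle\nu,\Gamma G_j\rangle_n\ge\eta/\sqrt2-\eta/4$. Comparison with (18) proves the claim for small $\varepsilon$. □

**Lemma 6.** *If $\varepsilon\le\sigma\le1$, the average of $E_j$ over $[0,\sigma]^\ell$ is bounded by the right side of (6).*

*Proof:* By (14), $E_j\le\langle\partial_ju,\partial_jy\rangle_n$. We insert (17). By (13) and (5), its last term contributes at most

$$\eta\sqrt{E_j}\cdot\frac{\kappa\sqrt{|P|}}{1-\gamma}\cdot2\sqrt{2E_j}\le\tfrac12E_j.$$

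Consequently

$$\tfrac12E_j\le\langle\partial_ju,\Gamma G_j\rangle_n+C\varepsilon\sqrt{E_j}.\tag{19}$$

We shall approximate $G_j$ by a step function of $t=\theta_j$ and sum by parts. By Fubini's theorem, we may fix the other coordinates so that (19) holds for almost every $t$.

Let $D(t)$ be the right derivative of the convex Lipschitz map $t\mapsto c^*_t$. It exists in $\mathcal G$ because the difference quotients are monotone, and it is bounded and non-decreasing. For $J=[t_0,t_1]$, put $\omega(J)=\|D(t_1)-D(t_0)\|$. For non-overlapping intervals,

$$\sum_J\omega(J)^q\le C,\tag{20}$$

with $q=2$ in general and $q=1$ for bounded densities. Indeed, the increments of $D$ are non-negative functions, so the sum of their squares is at most the square of their sum. For bounded densities, $\omega(J)$ is at most $C$ times the $L^1$ norm of the corresponding increment of the right derivative of $V^*_t$. These increments are also non-negative, so their $L^1$ norms add.

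Consider the intervals obtained by repeatedly halving $[-\sigma,0]$, $[0,\sigma]$ and $[\sigma,2\sigma]$. Call $J$ *heavy* if $\omega(J)>\varepsilon/|J|$. There are finitely many heavy intervals. Each contains a minimal one, and the minimal ones do not overlap. Summing a geometric series over the ancestors of each minimal interval gives

$$\sum_{J\text{ heavy}}(\varepsilon/|J|)^q\le2\sum_{J\text{ minimal heavy}}\omega(J)^q\le C.$$

Starting from $[0,\sigma]$, halve an interval whenever it or one of its two neighbors of equal length is heavy. This ends with a partition $\mathcal J$. Each heavy interval accounts for at most six of its members, all of half that length. Thus $\sum_{\mathcal J}(\varepsilon/|J|)^q\le C$, also when no halving occurs. Since $\sum_{\mathcal J}|J|=\sigma$, Hölder's inequality gives

$$\sum_{J\in\mathcal J}\frac\varepsilon{|J|}\le C(\sigma/\varepsilon)^{(q-1)/(q+1)}.\tag{21}$$

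Now let $t\in J=[t_0,t_1]\in\mathcal J$ and $s=|J|$. As $\pi$ is greedy for $c(t)$, we have $c(t)-c^\pi_t=W_\pi(c(t)-T_tc(t))$. By (15), the non-negative function $b=c^*_t-c^\pi_t$ has norm at most $C\varepsilon$. By (2), $c^*_{t\pm s}\ge c^*_t-b\pm sG_j$. Convexity then yields

$$D(t_0-s)-b/s\le G_j\le D(t_1+s)+b/s.$$

Neither $J$ nor its neighbors are heavy, so $\|G_j-D(t_0)\|\le C\varepsilon/s$. From (19) and Young's inequality,

$$\tfrac14E_j\le\langle\partial_ju,\Gamma D(t_0)\rangle_n+C\varepsilon^2/s^2.$$

Integrate over each $J$ and sum by parts, using $\|u\|_n\le\delta$ and $\omega(J)\le\varepsilon/|J|$. We obtain

$$\int_0^\sigma E_j\,dt\le C\varepsilon\Big(1+\sum_{J\in\mathcal J}\frac\varepsilon{|J|}\Big)\le C\sigma(\varepsilon/\sigma)^{2/(q+1)}$$

by (21). Averaging over the other coordinates finishes the proof. □

*Proof of Theorem 1:* Part (i) follows from Lemma 2. In part (ii) we may assume $\varepsilon\le\sigma$, since (6) is otherwise trivial. By Lemmas 5 and 6 and Markov's inequality, the parameters with singular $y(\theta)$ lie in a set $\mathcal N$ satisfying (6). Outside $\mathcal N$, Lemma 4 gives uniqueness and (10) on all of $K$. Iterating (10) proves (7). □

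**Remark.** Theorem 1 also gives a procedure for a prescribed reward $R$. Assume bounded densities, fix a failure probability $p_0\ge C\varepsilon$, and draw $\theta$ uniformly from the cube of side $\sigma=C\varepsilon/p_0$. With probability at least $1-p_0$, the iteration converges geometrically to a value function within $O(\varepsilon/p_0)$ of $V^*_0$. For fixed $p_0$, the perturbation therefore does not change the order of the error bound.

## V. THE BOUNDEDNESS CONSTRAINT

Constraint (4) is pointwise, so we need uniform control of the fitted functions. We add the following assumption.

**H3** The set $Z$ is compact, $\mathcal C=\mathcal C_L$, and $\max_Z\tau_aV^*_0(p)<\max_ZV^*_0(p)$ for all $p$ and $a$.

The strict inequality holds if the kernels do not charge the boundary of $Z$ and no $V_0^*(p)$ is constant. Indeed, a non-constant convex function has no interior maximum.

**Theorem 2.** *Assume H3 in addition to the hypotheses of Theorem 1. There is $r>0$, independent of the design, with the following property. Suppose that $\varepsilon,\sigma\le r$ and that $\Xi$ is $r$-dense in $Z$. Then $\Psi^b_\theta$ and $\Psi_\theta$ have the same fixed points for all $\theta\in[0,\sigma]^\ell$, and $\Psi^b_\theta$ satisfies (7) for those $\theta$ outside $\mathcal N$.*

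*Proof:* Balls of a given radius $s$ centered in $Z$ have $\mu$-measure bounded below. Also $\operatorname{Lip}f\le L\|f\|$ on $\mathcal C_L$. Hence

$$\|f-g\|_\infty\le sL(\|f\|+\|g\|)+C_s\|f-g\|,\qquad f,g\in\mathcal C_L,\ s>0.\tag{22}$$

In particular $\mathcal C_L$ is closed in $L^2(\mu)$ and contains the components of $V^*_0$.

Let $c\in K$, $V=F_\theta(c)$ and $g=\Psi_\theta(c)$. Write $o(1)$ for positive quantities tending to zero with $r$, uniformly in the design, $\theta$ and $c$. By (9), (22) and the density of $\Xi$,

$$\max_\Xi g(p,a)-\max_\Xi V(p)\le\Big[\max_Z\tau_aV(p)-\max_ZV(p)\Big]+\xi,\qquad\xi=o(1)(1+\|c\|).$$

By H3 and (22), there is a fixed $r_0>0$ such that, for small $r$, the bracket is below a fixed negative number on the ball $\|c-c^*_\theta\|_*\le r_0$. On this ball $g$ satisfies (4), so $\Psi^b_\theta=\Psi_\theta$.

For general $c$ the bracket is non-positive. Multiply $g(p,a)$ by $m_p/(m_p+\xi)$, where $m_p=\max_\Xi V(p)$. The result satisfies (4) and differs from $g$ by at most $\xi$ on $\Xi$. The constrained minimizer is at least as close to $\hat\tau V$ as this competitor. With (8) and (9), this gives

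$$\|\Psi^b_\theta(c)-T_\theta c\|\le o(1)(1+\|c\|).$$

Any fixed point $\breve c$ of $\Psi_\theta$ lies within $r_0/2$ of $c^*_\theta$. For $c$ outside the ball and $r$ small, we therefore have

$$\|\Psi^b_\theta(c)-\breve c\|_*\le\gamma\|c-\breve c\|_*+o(1)(1+\|c\|)\le\beta\|c-\breve c\|_*.$$

So $\Psi^b_\theta$ has no fixed point outside the ball, and it satisfies (10) on $K$ whenever $\Psi_\theta$ does. □

## VI. AN EXAMPLE WITH EXCEPTIONAL REWARDS

We now show that the exceptional set cannot be removed, and that its order for bounded densities is optimal. As in the classical counterexample of [18], we sample from a law which is not invariant. Here, however, the dictionary is arbitrarily accurate.

**Theorem 3.** *For each $\gamma\in(0,1)$ there are a model with bounded densities satisfying H1–H3, a $0$-spanning family $(\varphi_1,\varphi_2)$, and a constant $C$ with the following property. For every small $\varepsilon$ there is a strictly positive, linearly independent dictionary such that, almost surely for all large $n$:*

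- *the design is $\varepsilon$-accurate;*
- *for each $\sigma\in[C\varepsilon,1]$, both $\Psi_\theta$ and $\Psi^b_\theta$ have two distinct fixed points for a fraction at least $\varepsilon/(C\sigma)$ of the parameters $\theta\in[0,\sigma]^2$.*

*The statement also holds with an orbit of period two in place of the two fixed points.*

*Proof:* Take one position, one action, $Z=[-1,1]$, $\mathcal C=\mathcal C_2$ and $R(z)=2+z$. Define the kernel by

$$\tau f(z)=f(0)+z^2\Delta f,\qquad\Delta f=\tfrac12\big(f(\tfrac12)+f(-\tfrac12)\big)-f(0).$$

Let $\mu$ be a mixture of the uniform laws on $Z$ and on $\{0,\pm\frac12\}$, so that the densities are bounded. Put $\varphi_1=1+z^2$ and $\varphi_2=1$. For $f\in\mathcal C_2$ we have $0\le\Delta f\le f(0)$, and

$$\tau f=(\Delta f)\varphi_1+(f(0)-\Delta f)\varphi_2.\tag{23}$$

Thus H1 holds. The functions $\tau\varphi_1,\tau\varphi_2$ span the range of $\tau$. Since $V^*_0=z+2/(1-\gamma)$, H3 holds as well.

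Write $v=\operatorname{var}_\mu(z^2)$. For either sign, we can choose the mixture and a smooth function $w$ with

$$\operatorname{cov}_\mu(w,z^2)=0,\qquad\operatorname{var}_\mu(w)=v,\qquad\gamma(\tfrac14-\Delta w)=\pm3.\tag{24}$$

To see this, take a narrow bump at $0$, subtract the multiple of $z^2$ which cancels the covariance, and rescale to obtain the required $\Delta w$. If the bump is narrow and the atoms of $\mu$ are light, the variance is below $v$. Adding a multiple of $z$ raises it to $v$ and preserves the other two conditions.

Let $g_0=Bz^2+2w$ and $g_1=(B+1)z^2+w$, with $B$ so large that both are convex. For small $s>0$, take the dictionary

$$\psi_0=1+sg_0,\qquad\psi_1=1+sg_1,\qquad\varphi_1.$$

It lies in $\mathcal C_2$ and is strictly positive and linearly independent. By (23), condition (a) holds with $\varepsilon=Cs$. Proposition 1 supplies (b) and (c).

We first compute projections in $L^2(\mu)$. Consider a target $b(1+stz^2)$, with $b>0$ and $t$ in compact ranges. Its projection onto the ray of $\psi_i$ is $\lambda'\psi_i$ with $\lambda'=b+O(s)$. The residual has mean $O(s^2)$. Its inner products with $\varphi_1$ and $\psi_{1-i}$ are respectively

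$$bs\operatorname{cov}_\mu(tz^2-g_i,z^2)+O(s^2),\qquad bs^2\operatorname{cov}_\mu(tz^2-g_i,g_{1-i}-g_i)+O(s^3).$$

When both are negative, $\lambda'\psi_i$ is the projection onto the whole cone. The two covariances equal $v(t-B)$ and $v(t-B+2)$ for $i=0$. They equal $v(t-B-1)$ and $v(B-t)$ for $i=1$. For small $s$, the projection therefore lies on the ray of $\psi_i$ whenever $t$ is in a fixed neighborhood of $J_i$, where

$$J_0=[B-\tfrac83,B-\tfrac73],\qquad J_1=J_0+3.$$

Now let $\theta_2\in[0,1]$, $\lambda_0=(2+\theta_2)/(1-\gamma)$ and $\theta_1=4s\lambda_0\vartheta$. Take $c=\lambda\psi_i$ with $|\lambda-\lambda_0|\le r_1$, for a small fixed $r_1$. The target $\tau F_\theta(c)$ has the above form, with

$$b=\lambda_0+\gamma(\lambda-\lambda_0)+O(s),\qquad t=\vartheta+\gamma\Delta g_i+O(r_1+s).$$

By (24), $\gamma(\Delta g_1-\Delta g_0)=\pm3$.

For the plus sign, choose $\vartheta\in J_0-\gamma\Delta g_0$. Each of the two disjoint segments $\{\lambda\psi_i:|\lambda-\lambda_0|\le r_1\}$ is then mapped into its own relative interior. For the minus sign, choose $\vartheta\in J_1-\gamma\Delta g_0$, and each segment is mapped into the relative interior of the other. In both cases $\vartheta>0$ if $B$ is large. Constraint (4) is inactive, because the fit is $\lambda_0+O(r_1+s)$ while $F_\theta(c)(1)=\lambda_0+1+O(r_1+s)$.

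For fixed $s$, these inequalities are strict, uniformly over the compact set of $(\theta,\lambda)$ considered. Their sample versions involve finitely many sample moments and the density of $\Xi$. They therefore persist almost surely for large $n$. The intermediate value theorem gives a fixed point in each segment for the plus sign, and an orbit of period two for the minus sign.

Finally, for every $\theta_2$ the admissible values of $\theta_1$ fill an interval of length at least $s$ inside $[0,Cs]$. This gives the stated fraction. □

## VII. CONCLUSION

The assumptions under which Carmona and Hinz obtained a fixed point imply neither uniqueness nor convergence, even when the regression is very accurate. For compact, stable transitions and accurate regressions, both properties hold for most rewards at every discount factor. With bounded densities, the largest possible share of exceptions is of the order of the regression error.

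Unlike the existence theorem of [4], our results require an accurate design, and our constants may depend on the dimension of the environment. They do not cover the numerical experiment of [4], which uses an adaptive dictionary and a second-order autoregression whose one-step operator is not compact. We also do not know whether the exponent $2/3$ is optimal for unbounded densities.
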